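# The Limits of Detecting and Learning Non-Gaussian Noise in High-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise law of a regression problem determines which loss should be minimized and how uncertainty should be assessed. It is usually read off from the residuals, which look increasingly Gaussian as the number $p$ of features approaches the number $n$ of samples. Existing theory describes this distortion for particular procedures. It leaves open how much of the noise law can be recovered by the best procedure.

We answer this question for Gaussian designs and unrestricted coefficients. Under mild regularity conditions, noise whose first nonzero cumulant beyond the variance has order $k$ can be reliably distinguished from Gaussian noise if and only if $n-p\gg n^{1-1/k}$. We find the exact optimal power in the critical window. For $n^{1/2+\zeta}\le p<n$, with any fixed $\zeta>0$, we also show that the minimax Wasserstein risk of learning a sub-Gaussian noise law is of order
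$$\sqrt{\frac{\log(n/(n-p))}{\log n}}\;\min\Big\{1,\sqrt{\frac{p\log\log n}{n}}\Big\}.$$

## 1 Introduction

Several methods of high-dimensional learning take the noise law as an input. The optimal convex loss for regression is computed from it (Bean et al., 2013), and the residual bootstrap samples from an estimate of it (El Karoui and Purdom, 2018). Linear non-Gaussian causal discovery relies on its departure from normality being visible in regression residuals (Shimizu et al., 2011).

When $p/n$ is small, the residuals are good substitutes for the errors. When $p$ is comparable to $n$, each residual is a shrunken copy of its own error plus a nearly Gaussian combination of all the others. This suggests that learning the noise law is a deconvolution problem. The analogy does not give lower bounds, because the learner also observes the design, which confines the error vector exactly to a known affine subspace. For example, noise with values $\pm1$ can be recognized without error when $p=n-1$.

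This paper determines when non-Gaussian noise can be detected, and how accurately its law can be learned, by procedures that may use the data in any way.

**Our Contributions.**

1. Theorem 1 locates the detection threshold at $n-p\asymp n^{1-1/k}$ and gives the limiting power of the best test. The threshold is $n^{2/3}$ for skewed noise and $n^{3/4}$ for uniform or Laplace noise. Corollary 1 restates it as the exact dimension up to which a random projection of independent factors is Gaussian in total variation.

2. Theorem 2 gives, up to constants, the minimax risk of estimating the noise law and the minimax separation for testing its normality. Two consequences are the following.
   - The noise law is uniformly learnable if and only if $n-p=n^{1-o(1)}$.
   - Deconvolution gives the optimal rate for $p\gtrsim n/\log\log n$. For smaller $p$ a faster rate is attainable, and it is even faster than $p/n$.

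3. The lower bounds follow from one nonasymptotic inequality, Lemma 3. It bounds the second moment of the likelihood ratio by an average of product expressions over two Beta variables.

Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 present the results, and Section 6 lists what remains open. All proofs are in Appendix A.

**Notations.** We write $\gamma_s=\mathcal N(0,s^2)$ and $\gamma=\gamma_1$. The density and distribution function of $\gamma$ are $\varphi$ and $\Phi$, and $G\sim\gamma$ is independent of everything else. The Hermite polynomials are defined by $e^{tx-t^2/2}=\sum_jH_j(x)t^j/j!$. The empirical law of the coordinates of $\mathbf e\in\mathbb R^n$ is $\hat\mu_{\mathbf e}$, and $W_1$ is the Wasserstein distance of order one.

## 2 Background on Residuals in High Dimensions

**Empirical law of the residuals.** Bickel and Freedman (1983) bounded the Wasserstein distance between the empirical laws of residuals and errors by $O(\sqrt{p/n})$. Portnoy (1986) and Mammen (1996) identified a bias of order $p/n$ under smoothness assumptions. This bias dominates the sampling error once $p\gg\sqrt n$. Tests based on residual skewness and kurtosis are classical (Anscombe, 1961; Jarque and Bera, 1987).

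**The proportional regime.** For $p/n$ tending to a limit in $(0,1)$, El Karoui et al. (2013) described the residuals of M-estimators through the sum of the error and an independent Gaussian variable. El Karoui and Purdom (2018) proposed to remove the Gaussian part by deconvolution. Their work is the closest to ours. To our knowledge, no lower bound reflecting the cost of the unknown coefficients was available, nor any characterization of the regime $p/n\to1$.

**Deconvolution.** With independent observations and a fixed level of Gaussian noise, optimal rates are logarithmic (Carroll and Hall, 1988; Dedecker and Michel, 2013). We use the Fourier smoothing standard in this area, and a comparison of moments in the spirit of Wu and Yang (2020). Our hard alternatives use the duality between moment matching and polynomial approximation (Lepski et al., 1999).

**Random projections.** Most low-dimensional projections of a high-dimensional law are nearly Gaussian (Diaconis and Freedman, 1984). For log-concave laws this holds in total variation up to dimension $n^c$, for a small constant $c$ (Klartag, 2007). Reeves (2017) studied Gaussian projection matrices through a second-moment calculation with two copies of the signal. We carry out such a calculation for orthogonal projections and combine it with truncation, as in Ingster and Suslina (2003).

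## 3 Problem Setup

**Assumption 1** (Regression model). We observe $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon$, where $2\le p<n$ and $\boldsymbol\beta\in\mathbb R^p$ is arbitrary. The rows of $\mathbf X$ are i.i.d. $\mathcal N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ nonsingular. The errors are independent of $\mathbf X$ and i.i.d. with law $F$, of mean zero and variance one.

Our procedures do not use $\boldsymbol\Sigma$, and our lower bounds hold even when it is known. Let $\mathbf P$ be the orthogonal projector onto the orthogonal complement of the column space of $\mathbf X$. It is uniformly distributed among projectors of its rank. Put
$$m=n-p,\qquad \rho=m/n,\qquad \mathbf r=\mathbf P\mathbf y=\mathbf P\boldsymbol\varepsilon,\qquad \mathbf z=\sqrt n\,\mathbf r/\|\mathbf r\|,$$
with $\mathbf z=0$ if $\mathbf r=0$. Let $F_\rho$ be the law of $\sqrt\rho\,\varepsilon_1+\sqrt{1-\rho}\,G$.

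We first consider a fixed alternative $F$. A test is a function $\phi(\mathbf X,\mathbf y)\in[0,1]$.

**Definition 1** (Optimal power). For $\alpha\in(0,1)$, let $\pi^*_{n,p}(F,\alpha)$ be the supremum of $\inf_{\boldsymbol\beta}\mathbb E_{\boldsymbol\beta,F}\phi$ over tests with $\sup_{\boldsymbol\beta}\mathbb E_{\boldsymbol\beta,\gamma}\phi\le\alpha$.

**Assumption 2** (Non-Gaussianity of order $k$). The law $F$ has a bounded density and a finite moment of order $2k$, where $k\ge3$. Moreover, $\mathbb EH_j(\varepsilon_1)=0$ for $1\le j<k$, and $\kappa:=\mathbb EH_k(\varepsilon_1)\ne0$.

Thus $\kappa$ is the first nonzero cumulant beyond the variance.

We then consider guarantees that are uniform over $F$. Fix $K\ge2$, and let $\mathcal F$ be the set of laws with mean zero, variance one and $\mathbb E e^{\varepsilon_1^2/K^2}\le2$. It contains $\gamma$. Its members need not have densities.

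**Definition 2** (Minimax risk and separation). Let
$$R^*_{n,p}=\inf_{\hat F}\ \sup_{\boldsymbol\beta,\,F\in\mathcal F}\mathbb E_{\boldsymbol\beta,F}W_1(\hat F,F),$$
where estimators may be randomized. Let $S^*_{n,p}$ be the infimum of all $s$ for which some test of $F=\gamma$ against $\{F\in\mathcal F:W_1(F,\gamma)\ge s\}$ has worst-case type I and type II errors summing to at most $1/2$.

## 4 Detection Threshold for Non-Gaussian Noise

Consider the statistic
$$T_{n,k}=\frac1{\sqrt{n\,k!}}\sum_{i=1}^nH_k(z_i).$$
Under Gaussian noise, $\mathbf z$ is uniform on a sphere. The null law of $T_{n,k}$ therefore depends only on $n$ and $k$.

**Theorem 1** (Optimal power). *Let Assumptions 1 and 2 hold with $F$ fixed. Suppose that $n\to\infty$ and*
$$\frac{(n-p)^k}{n^{k-1}}\to\tau\in[0,\infty],\qquad\text{and put}\qquad\theta=\kappa\sqrt{\tau/k!}.$$
*Then*
$$\pi^*_{n,p}(F,\alpha)\to\Phi\big(|\theta|-\Phi^{-1}(1-\alpha)\big).$$
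*The limit is attained by rejecting when $\operatorname{sign}(\kappa)T_{n,k}$ exceeds its $(1-\alpha)$ null quantile.*

If $n-p=o(n^{1-1/k})$, no test improves asymptotically on a random guess, even with knowledge of $F$ and unlimited computation. Above the threshold, neither $k$ nor the noise scale needs to be known. One can combine the two-sided tests based on $T_{n,j}$, for $j\ge3$, at levels $\alpha2^{2-j}$.

**Corollary 1** (Gaussianity of random projections). *Under the conditions of Theorem 1, let $\mathbf U\in\mathbb R^{n\times m}$ be a uniformly random matrix with orthonormal columns, independent of $\boldsymbol\varepsilon$. Then*
$$\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(\mathbf U^{\mathsf T}\boldsymbol\varepsilon\mid\mathbf U),\,\mathcal N(0,\mathbf I_m)\big)\to2\Phi(|\theta|/2)-1 .$$

For example, a random $m$-dimensional marginal of the uniform law on $[-\sqrt3,\sqrt3]^n$ is asymptotically standard Gaussian exactly when $m=o(n^{3/4})$.

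**Remark 1** (On Assumption 2). The example of $\pm1$ noise shows that the density condition cannot simply be removed. The exponent $2k$ cannot be lowered either. Suppose $\Pr(|\varepsilon_1|>t)\asymp t^{-a}$ with $\max\{4,k\}<a<2k$. By Lemma 1 below, $\max_i|z_i|$ then detects the alternative as soon as $m\gg n^{1-2/a}\log n$.

## 5 Minimax Rate and Its Implications

### 5.1 Optimal Estimation of the Noise Law

The empirical law of $\mathbf z$ estimates $F_\rho$. This leads to the deconvolution criterion
$$D(F')=W_1(\hat\mu_{\mathbf z},F'_\rho),\qquad F'\in\mathcal F .$$

A second criterion uses the design. For a signed measure $\nu$ and $h>0$, put
$$\|\nu\|_h=\sup\Big\{\int\psi\,d\nu:\ \|\psi\|_\infty\le h,\ \operatorname{Lip}(\psi)\le1\Big\}.$$
Let $\mathcal E=\{\mathbf r+\mathbf X\mathbf w:\|\mathbf X\mathbf w\|^2\le4p\}$ be the set of plausible error vectors, and define
$$J(F')=\inf_{\mathbf e'\in\mathcal E}\ \sup_{\mathbf e\in\mathcal E}\ \big\|\hat\mu_{\mathbf e}-F'*\gamma_{\|\mathbf e-\mathbf e'\|/\sqrt n}\big\|_h .$$
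This criterion expresses that moving away from the true error vector within $\mathcal E$ blurs its empirical law by a known amount.

Fix $\zeta\in(0,1/2)$. Let $\hat F\in\mathcal F$ minimize, to within $1/n$,
$$\begin{cases}D(F')&\text{if }p>n/2,\\[2pt] n^{\zeta/2}D(F')+J(F'),\ \text{ with } h=\sqrt{2p/(\zeta m\log n)},&\text{if }p\le n/2.\end{cases}\tag{1}$$
Both criteria are $W_1$-continuous, so $\hat F$ can be chosen measurably from a countable dense subset of $\mathcal F$.

**Theorem 2** (Minimax rate). *Let Assumption 1 hold, and put*
$$\Delta_{n,p}=\sqrt{\frac{\log(n/(n-p))}{\log n}}\;\min\Big\{1,\sqrt{\frac{p\log\log n}{n}}\Big\}.$$
*There are positive constants $c,C,n_0$, depending only on $K$ and $\zeta$, such that for $n\ge n_0$ and $n^{1/2+\zeta}\le p<n$,*
$$c\,\Delta_{n,p}\le S^*_{n,p}\le8R^*_{n,p}\le C\,\Delta_{n,p}.$$
*The estimator (1) attains this rate.*

The formula has three regimes.

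| Number of features | Minimax rate |
|---|---|
| $n^{1/2+\zeta}\le p\le n/\log\log n$ | $(p/n)\sqrt{\log\log n/\log n}$ |
| $n/\log\log n\le p\le n/2$ | $\sqrt{p/(n\log n)}$ |
| $n/2\le p<n$ | $\sqrt{\log(n/(n-p))/\log n}$ |

### 5.2 Learnability and Comparison with Deconvolution

**Corollary 2** (Condition of learnability). *For any sequence $2\le p<n$, we have $R^*_{n,p}\to0$ if and only if $\log(n-p)/\log n\to1$. Moreover, $R^*_{n,p}=n^{-1/2+o(1)}$ whenever $p\le n^{1/2+o(1)}$.*

Thus the noise law can be learned with $n-p=n/(\log n)^{100}$ residual degrees of freedom. It cannot be learned uniformly with $n-p=n^{0.99}$.

**Remark 2** (Limitation of deconvolution). By Lemma 1, the plug-in estimator $\hat\mu_{\mathbf z}$ has error of order $\sqrt{p/n}$ for $\pm1$ noise, in the range of Theorem 2. The proof of Theorem 2 also shows that $n$ independent draws from $F_\rho$ give the minimax rate $\sqrt{\log(1/\rho)/\log n}$. For the lower bound, take $a=1$ in Section A.4 and note that $\chi^2(F_\rho,\gamma)\le\rho^q$. Regression data therefore allow a strictly faster rate than this deconvolution model when $p\ll n/\log\log n$.

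## 6 Concluding Remarks

For Gaussian designs, the order of the first non-Gaussian cumulant determines how many residual degrees of freedom are needed to detect it. The accuracy with which the whole noise law can be learned is given by Theorem 2.

Three questions remain. Our lower bounds use rotational invariance, and we have not extended them to other designs. We have not determined the logarithmic factors when $p\le n^{1/2+o(1)}$. Finally, minimizing $D$ is a convex problem, whereas $J$ involves a nonconvex search. We do not know whether the rate in the first row of the table can be attained in polynomial time.

## Appendix A: Proofs

**Notations.** Constants $c,C$ may change from line to line. They never depend on $n$ or $p$. Throughout,
$$b\sim\mathrm{Beta}\big(\tfrac m2,\tfrac p2\big),\qquad b'\sim\mathrm{Beta}\big(\tfrac m2,\tfrac{p-1}2\big)$$
are independent.

Let $B\sim\mathrm{Beta}(d/2,(N-d)/2)$, with mean $\mu=d/N$. Dasgupta and Gupta (2003, Lemma 2.2) bound $\Pr(B\le x\mu)$ for $x<1$, and $\Pr(B\ge x\mu)$ for $x>1$, by $(xe^{1-x})^{d/2}$. Since $x-1-\log x\ge(x-1)^2/(2\max\{1,x\})$, it follows that
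$$\Pr(B\le x\mu)\le(ex)^{d/2},\qquad \Pr(|B-\mu|\ge t)\le2\exp\Big(-\frac{Nt^2}{4(\mu+t)}\Big).\tag{2}$$

### A.1 Main idea and key steps

The second moment of the likelihood ratio involves two Gaussian vectors that share the same residual. After averaging over the design, their joint law is dominated by a small multiple of a mixture of product laws. This reduces an $n$-dimensional calculation to a bivariate one.

**Key steps:**

1. Represent $\mathbf z$ as a combination of $\boldsymbol\varepsilon$ and an independent Gaussian vector (Lemma 1).
2. Reduce to the observation $(\mathbf P,\mathbf r)$ and bound the second moment of its likelihood ratio (Lemmas 2 and 3).
3. Show that $T_{n,k}$ accounts for the whole limiting second moment (Section A.3).
4. Apply Lemma 3 to an oscillating perturbation of $\gamma$ (Section A.4).
5. Control the low frequencies of $\hat F-F$ by $D$, and its high frequencies by $J$ (Section A.5).

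### A.2 Three lemmas

**Lemma 1** (Law of the residuals). *Suppose $\mathbb E\varepsilon_1^4\le C$. We can realize $\mathbf z=a_1\boldsymbol\varepsilon+a_2\mathbf g$, where $\mathbf g\sim\mathcal N(0,\mathbf I_n)$ is independent of $\boldsymbol\varepsilon$ and*
$$a_1=\sqrt\rho+O_P(n^{-1/2}),\qquad a_2=\sqrt{1-\rho}+O_P(n^{-1/2}).$$
*Moreover, $\mathbb EW_1(\hat\mu_{\mathbf z},F_\rho)\le Cn^{-1/2}$.*

*Proof.* The event $\boldsymbol\varepsilon=0$ has probability $O(1/n)$ and is negligible for both claims. Otherwise, condition on $\boldsymbol\varepsilon$ and put $\mathbf u=\boldsymbol\varepsilon/\|\boldsymbol\varepsilon\|$. The variable $\mathbf u^{\mathsf T}\mathbf P\mathbf u=\|\mathbf P\mathbf u\|^2$ has the law of $b$. By invariance under orthogonal maps fixing $\mathbf u$, the direction of the component of $\mathbf P\mathbf u$ in $\mathbf u^\perp$ is uniform and independent of this variable. With $\mathbf g_\perp=\mathbf g-(\mathbf u^{\mathsf T}\mathbf g)\mathbf u$, we may therefore write
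$$\mathbf z=\sqrt{nb}\;\mathbf u+\sqrt{n(1-b)}\;\mathbf g_\perp/\|\mathbf g_\perp\|.$$
Since $\operatorname{Var}b=2\rho(1-\rho)/(n+2)$ and $\operatorname{Var}\|\boldsymbol\varepsilon\|^2\le Cn$, each of
$$\sqrt n|\sqrt b-\sqrt\rho|,\quad\sqrt n|\sqrt{1-b}-\sqrt{1-\rho}|,\quad|\|\boldsymbol\varepsilon\|-\sqrt n|,\quad|\|\mathbf g_\perp\|-\sqrt n|,\quad|\mathbf u^{\mathsf T}\mathbf g|$$
has bounded expectation. This gives the first claim.

The sum of these five variables bounds $\|\mathbf z-\mathbf z'\|$, where $\mathbf z'=\sqrt\rho\,\boldsymbol\varepsilon+\sqrt{1-\rho}\,\mathbf g$. Hence $\mathbb EW_1(\hat\mu_{\mathbf z},\hat\mu_{\mathbf z'})\le Cn^{-1/2}$. The coordinates of $\mathbf z'$ are i.i.d. with law $F_\rho$. In terms of its distribution function,
$$\mathbb EW_1(\hat\mu_{\mathbf z'},F_\rho)\le n^{-1/2}\int\sqrt{F_\rho(1-F_\rho)}\le Cn^{-1/2}.\qquad\square$$

For a finite measure $\nu$ on $\mathbb R^n$, let $\mathbb Q_\nu$ be the measure induced on $(\mathbf P,\mathbf P\mathbf e)$ by $\mathbf e\sim\nu$, independent of $\mathbf P$. Write $\mathbb Q_F$ when $\nu=F^{\otimes n}$ and $\mathbb Q_0$ when $\nu=\gamma^{\otimes n}$. The corresponding expectations are $\mathbb E_F$ and $\mathbb E_0$.

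**Lemma 2** (Removing the coefficients). *For every test $\phi$, law $F$ and $\eta>0$, there is a test $\phi'(\mathbf P,\mathbf r)$ with*
$$\mathbb E_0\phi'\le\sup_{\boldsymbol\beta}\mathbb E_{\boldsymbol\beta,\gamma}\phi+\eta,\qquad\mathbb E_F\phi'\ge\inf_{\boldsymbol\beta}\mathbb E_{\boldsymbol\beta,F}\phi-\eta.$$

*Proof.* Draw $\boldsymbol\beta\sim\mathcal N(0,t^2\mathbf I_p)$, and write $\mathbf y=\mathbf X(\boldsymbol\beta+\mathbf X^+\boldsymbol\varepsilon)+\mathbf r$, with $\mathbf X^+$ the pseudoinverse. As $t\to\infty$, a fixed shift changes the law of $\boldsymbol\beta$ by $o(1)$ in total variation. By dominated convergence,
$$\mathbb E\phi(\mathbf X,\mathbf y)-\mathbb E\phi(\mathbf X,\mathbf X\boldsymbol\beta+\mathbf r)\to0$$
under both noise laws. Take $t$ large and set $\phi'=\mathbb E[\phi(\mathbf X,\mathbf X\boldsymbol\beta+\mathbf r)\mid\mathbf P,\mathbf r]$. This function does not depend on the noise law, because $\mathbf X$ and $\mathbf r$ are independent given $\mathbf P$. $\square$

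Define
$$\mathcal K_{b,b'}(x,x')=\frac1{\sqrt{(1-b)(1+b')}}\exp\Big(-\frac{b(x-x')^2}{4(1-b)}+\frac{b'(x+x')^2}{4(1+b')}\Big).$$
This is the density, relative to $\gamma\otimes\gamma$, of the centered Gaussian pair $(\xi,\xi')$ in which $(\xi-\xi')/\sqrt2$ and $(\xi+\xi')/\sqrt2$ are independent with variances $1-b$ and $1+b'$.

**Lemma 3** (Second moment). *If $\nu$ is a finite nonnegative measure with a density, then $L=d\mathbb Q_\nu/d\mathbb Q_0$ exists and*
$$\mathbb E_0L^2\le\mathbb E_{b,b'}\Big[\sqrt{1+b'}\iint\prod_{i=1}^n\mathcal K_{b,b'}(e_i,e_i')\,d\nu(\mathbf e)\,d\nu(\mathbf e')\Big].\tag{3}$$

*Proof.* Let $f=d\nu/d\gamma^{\otimes n}$, and let $\mathbf g_0,\mathbf g_1,\mathbf g_2$ be independent standard Gaussian vectors. Then $L(\mathbf P,\mathbf r)=\mathbb E_{\mathbf g_1}f(\mathbf r+(\mathbf I-\mathbf P)\mathbf g_1)$. Hence
$$\mathbb E_0L^2=\mathbb Ef(\boldsymbol\xi_1)f(\boldsymbol\xi_2),\qquad\boldsymbol\xi_j=\mathbf P\mathbf g_0+(\mathbf I-\mathbf P)\mathbf g_j .$$
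Put $\mathbf d=(\boldsymbol\xi_1-\boldsymbol\xi_2)/\sqrt2$ and $\mathbf s=(\boldsymbol\xi_1+\boldsymbol\xi_2)/\sqrt2$. Given $\mathbf P$, these are independent centered Gaussian vectors with covariances $\mathbf I-\mathbf P$ and $\mathbf I+\mathbf P$. Let $s_\parallel=\mathbf s^{\mathsf T}\mathbf d/\|\mathbf d\|$. Since $\mathbf d\in\ker\mathbf P$, the three variables
$$\|\mathbf d\|^2\sim\chi^2_p,\qquad s_\parallel\sim\gamma,\qquad\|\mathbf s\|^2-s_\parallel^2\sim2\chi^2_m+\chi^2_{p-1}$$
are independent. Their joint law determines the law of $(\mathbf d,\mathbf s)$, because that law is invariant under simultaneous orthogonal transformations.

With independent factors on the right, the Beta–Gamma identities give
$$\chi^2_p\overset d=(1-b)\chi^2_n,\qquad2\chi^2_m+\chi^2_{p-1}\overset d=(1+b')\chi^2_{n-1}.$$
So $(\mathbf d,\mathbf s)$ can be generated as follows. Draw $b,b'$, and then $\mathbf d\sim\mathcal N(0,(1-b)\mathbf I_n)$. Finally, draw $\mathbf s$ as a centered Gaussian vector with variance $1$ along $\mathbf d$ and variance $1+b'$ on $\mathbf d^\perp$. This last conditional density is at most $\sqrt{1+b'}$ times the density of $\mathcal N(0,(1+b')\mathbf I_n)$. Since $f\ge0$, (3) follows. $\square$

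### A.3 Detailed proof of Theorem 1

**Step 1: the test statistic.** In Lemma 1, put $\delta=a_1^2+a_2^2-1=O_P(n^{-1/2})$. The generating function of the Hermite polynomials gives
$$H_k(z_i)=\sum_{j+j'+2l=k}\frac{k!}{j!\,j'!\,l!}\,a_1^ja_2^{j'}(\delta/2)^lH_j(\varepsilon_i)H_{j'}(g_i).$$
The sums $U_{jj'}=n^{-1/2}\sum_iH_j(\varepsilon_i)H_{j'}(g_i)$ are $O_P(1)$, with two exceptions. One is $U_{k0}=\sqrt n\,\kappa+O_P(1)$. The other is $U_{00}=\sqrt n$, which occurs only with $l=k/2\ge2$. Thus
$$\sqrt{k!}\,T_{n,k}=\kappa\sqrt n\,a_1^k+a_2^kU_{0k}+O_P(|a_1|+n^{-1/2}).$$
Also $n^{1/(2k)}a_1=(n\rho^k)^{1/(2k)}+o_P(1)$, and $n\rho^k\to\tau$.

If $\tau=\infty$, then $\operatorname{sign}(\kappa)T_{n,k}\to\infty$ in probability. If $\tau<\infty$, then $\rho\to0$ and $T_{n,k}\Rightarrow\mathcal N(\theta,1)$. Under the null we may take $m=1$, and the same calculation gives $T_{n,k}\Rightarrow\gamma$. The stated test therefore attains the claimed power. It remains to prove optimality when $\tau<\infty$.

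**Step 2: truncation.** Put $\delta_n=n^{-1/k}$, so that $\rho=O(\delta_n)$. For $\mathbf e,\mathbf e'\in\mathbb R^n$, write $s_\pm=\|\mathbf e\pm\mathbf e'\|^2/2$.

If $\mathbf e,\mathbf e'$ are independent with law $F^{\otimes n}$, then $s_-$ is a sum of $n$ i.i.d. nonnegative variables of mean one. Chernoff's bound gives the first inequality below. The bounded density and the volume of a Euclidean ball give the second:
$$\Pr(s_-<n/2)\le e^{-2c_1n},\qquad\Pr(s_-\le tn)\le(Ct)^{n/2}\quad(t>0).\tag{4}$$
Fix $\eta=\min\{1/20,c_1/4\}$. Let $\nu$ be the restriction of $F^{\otimes n}$, without renormalization, to
$$\big\{\max_ie_i^2\le1/\delta_n,\ \|\mathbf e\|^2\le(1+\eta)n\big\}.$$
Its mass tends to one, because $F$ has $2k$ moments. We shall prove that $L=d\mathbb Q_\nu/d\mathbb Q_0$ satisfies
$$\limsup\mathbb E_0L^2\le e^{\theta^2}.\tag{5}$$
We split (3) according to the event $\mathcal A=\{\max(b,b')\le M\delta_n\}$, where $M$ is a large constant.

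**Step 3: the contribution of $\mathcal A$.** Dropping the norm constraint bounds the double integral in (3) by $\Psi^n$, where
$$\Psi=\iint_{\mathcal B}\mathcal K_{b,b'}\,dF\,dF,\qquad\mathcal B=\{x^2,x'^2\le1/\delta_n\}.$$
Let $\mathcal K_j$ be the term of degree $j$ in the Taylor expansion of $\mathcal K_{b,b'}$ in $(b,b')$ at zero. Put $Y=1+x^2+x'^2$. On $\mathcal A$ we have $|\mathcal K_j|\le C(\delta_nY)^j$ for $j\le k$.

On $\mathcal B$ we have $\delta_nY\le3$, and the remainder after degree $k$ is at most $C(\delta_nY)^{k+1}=Cn^{-1}Y^k\cdot\delta_nY$. Outside $\mathcal B$ we have $\delta_nY\ge1$, so $\sum_{j\le k}|\mathcal K_j|\le Cn^{-1}Y^k$. Since $Y^k$ is integrable, dominated convergence gives, uniformly on $\mathcal A$,
$$\Psi=\sum_{j=0}^k\iint\mathcal K_j\,dF\,dF+o(1/n).$$

Put $v=(b'-b)/2$ and $w=(b+b')/2$. The pair $(\xi,\xi')$ has variances $1+v$ and covariance $w$. Hence
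$$\iint\mathcal K_{b,b'}(x,x')\,e^{sx-s^2/2}e^{tx'-t^2/2}\,d\gamma\,d\gamma=\exp\big(wst+\tfrac v2(s^2+t^2)\big).$$
Thus $\mathcal K_j$ is obtained from $(wst+\frac v2(s^2+t^2))^j/j!$ by replacing each monomial $s^lt^{l'}$ with $H_l(x)H_{l'}(x')$.

Integrate against $F\otimes F$. For $1\le j\le k$, only the monomials $s^{2j}$ and $t^{2j}$ with $j\ge2$, and the monomial $s^kt^k$, can contribute. The former have coefficients $O(v^2)$. The latter has coefficient $w^k/k!+O(v^2)$. Therefore, on $\mathcal A$,
$$\Psi^n\le\exp\big(\kappa^2nw^k/k!+Cnv^2+o(1)\big).$$

On $\mathcal A$ we have $nw^k\le M^k$. Moreover, $nw^k\to\tau$ in probability, since $\mathbb Ew\sim\rho$ and $\operatorname{Var}w=O(\rho/n)=o(\delta_n^2)$. By (2), for $B\in\{b,b'\}$,
$$\Pr\big(n(B-\mathbb EB)^2\ge x,\ \mathcal A\big)\le2e^{-x/(C\delta_n)}.$$
Also $|\mathbb Eb-\mathbb Eb'|\le1/n$. Hence $e^{Cnv^2\mathbf 1_{\mathcal A}}\to1$ in $L^1$. As $b'\le M\delta_n\to0$ on $\mathcal A$, its contribution to (3) is at most $e^{\theta^2}+o(1)$.

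**Step 4: the contribution of $\mathcal A^c$.** Since $\log(1+b')\ge b'/(1+b')$,
$$\prod_i\mathcal K_{b,b'}(e_i,e'_i)\le A_b(s_-)\,e^{b'(s_+-n)_+/2},\qquad A_b(x):=(1-b)^{-n/2}e^{-bx/(2(1-b))}.$$
The function $A_b$ is the density ratio of $(1-b)\chi^2_n$ to $\chi^2_n$. Averaging over $b$ gives the density ratio of $\chi_p^2$ to $\chi_n^2$, so
$$\mathbb EA_b(x)=\Big(\frac2x\Big)^{m/2}\frac{\Gamma(n/2)}{\Gamma(p/2)}\le\Big(\frac nx\Big)^{m/2}.\tag{6}$$
Jensen's inequality and $b'\chi^2_{n-1}\overset d=\chi^2_m$ give
$$\mathbb Ee^{tb'}\le\Big(1-\frac{2t}{n-1}\Big)^{-m/2},\qquad0\le t<\frac{n-1}2.\tag{7}$$
On the support of $\nu\otimes\nu$ we have $s_++s_-\le2(1+\eta)n$. There are two cases.

If $s_-\ge n/2$, then $s_+\le1.6n$ and $A_b(s_-)\le e^{-nb/8}A_b(s_-/2)$. The product of kernels is therefore at most
$$e^{-n(b+b')/10}A_b(s_-/2)\,e^{0.4nb'}.$$
By (6) and (7), its expectation on $\mathcal A^c$ is at most $e^{-Mn\delta_n/10}C^m$, with $C$ absolute. Since $m=O(n\delta_n)$, this tends to zero for $M$ large.

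If $s_-<n/2$, use
$$e^{b'(s_+-n)_+/2}\le e^{2\eta n}e^{b'(1-2\eta)n/2}.$$
By (7), the right side has expectation at most $e^{2\eta n}\eta^{-m/2}$ for large $n$. The second bound in (4) gives $\mathbb E(n/s_-)^m\le C^m$ when $m\le n/4$. By (6), Cauchy–Schwarz and the first bound in (4), this case contributes at most $e^{2\eta n-c_1n}C^m\to0$. This proves (5).

**Step 5: the optimal power.** Let $\Lambda(x)=e^{\theta x-\theta^2/2}$, and let $f$ be bounded and continuous. Since the mass of $\nu$ tends to one, Step 1 gives $\mathbb E_0Lf(T_{n,k})\to\mathbb E\Lambda(G)f(G)$. Together with (5), this yields
$$\limsup\mathbb E_0\big(L-f(T_{n,k})\big)^2\le\mathbb E\big(\Lambda(G)-f(G)\big)^2.$$
Letting $f\to\Lambda$ in $L^2(\gamma)$, we obtain, for every $t\ge0$,
$$\mathbb E_0(L-t)_+\to\mathbb E(\Lambda(G)-t)_+.\tag{8}$$
Any test $\phi'(\mathbf P,\mathbf r)$ of level $\alpha+o(1)$ satisfies
$$\mathbb E_F\phi'=\mathbb E_0L\phi'+o(1)\le t\alpha+\mathbb E_0(L-t)_++o(1).$$
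For $t=\exp(|\theta|\Phi^{-1}(1-\alpha)-\theta^2/2)$, the right side tends to $\Phi(|\theta|-\Phi^{-1}(1-\alpha))$. Lemma 2 completes the proof. $\square$

### A.4 Proof of Theorem 2: lower bound

Put $\ell=\log(1/\rho)\le\log n$, and choose
$$q=\Big\lceil\frac{1000\log n}{\ell}\Big\rceil,\qquad a=\frac1{12}\min\Big\{1,\sqrt{\frac{p\log\log n}n}\Big\}.$$
Norms and inner products of functions in this subsection are relative to $\gamma$.

**Step 1: the alternative.** Let $f(x)=\sin(\omega x)$ with $\omega=3\sqrt q$. Since $\mathbb Ee^{i\omega G}H_j(G)=(i\omega)^je^{-\omega^2/2}$, the projection of $f$ onto polynomials of degree at most $q$ has squared norm at most
$$e^{-\omega^2}\sum_{j\le q}\frac{\omega^{2j}}{j!}\le e^{-\omega^2}\Big(\frac{e\omega^2}q\Big)^q=(9e^{-8})^q.$$
Every such polynomial $\Pi$ satisfies $\|\Pi\|_4\le3^{q/2}\|\Pi\|_2$ by Gaussian hypercontractivity (Janson, 1997, Chapter 5). Hölder's inequality then gives $\|\Pi\|_2\le3^q\|\Pi\|_1$. Hence
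$$|\langle f,\Pi\rangle|\le(9e^{-4})^q\|\Pi\|_1\le\|\Pi\|_1/100.$$
By Hahn–Banach, there is $f_0$ with $\|f_0\|_\infty\le1/100$ that has the same inner products as $f$ with these polynomials. We may replace $f_0$ by its odd part.

The function $u=(f-f_0)/2$ is odd, bounded by one, and orthogonal to polynomials of degree at most $q$. It satisfies $\langle u,f\rangle\ge1/5$. Let $F=(1+au)\gamma$. This law has mean zero, and under it $|\varepsilon_1|$ is distributed as $|G|$. Thus $F\in\mathcal F$. Testing against the 1-Lipschitz function $f/\omega$ gives
$$W_1(F,\gamma)\ge\frac a{15\sqrt q}\ge c\,\Delta_{n,p}.\tag{9}$$

**Step 2: the bivariate integral.** For all fixed $b,b'\in[0,1)$,
$$\sqrt{\varphi(x)\varphi(x')}\,\mathcal K_{b,b'}(x,x')\le\frac1{\sqrt{2\pi(1-b)}}\exp\Big(-\frac{(x-x')^2}{8(1-b)}\Big).$$
The right side is a convolution kernel of integral $2$. Young's inequality gives $\mathbb E|g(\xi)g(\xi')|\le2\|g\|_2^2$ for every $g\in L^2(\gamma)$.

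Let $\max(b,b')<t<1$. In law,
$$(\xi,\xi')=\sqrt t\,(\xi_0,\xi_0')+\sqrt{1-t}\,(G,G'),$$
where $(\xi_0,\xi_0')$ has parameters $(b/t,b'/t)$ and $G'$ is another independent standard Gaussian variable. Apply the preceding inequality to this pair, with $g(x)=\mathbb Eu(\sqrt t\,x+\sqrt{1-t}\,G)$. This averaging multiplies $H_j$ by $t^{j/2}$, so $\|g\|_2^2\le t^q$. Now let $t\downarrow\max(b,b')$. Since $u$ is odd,
$$\iint\mathcal K_{b,b'}\,dF\,dF=1+a^2\,\mathbb Eu(\xi)u(\xi')\le1+2a^2\max(b,b')^q.$$
The random variable $b'$ stochastically dominates $b$. Lemma 3 with $\nu=F^{\otimes n}$ therefore yields
$$\mathbb E_0L^2\le\sqrt2\,\Big(1+2\,\mathbb E\big[e^{2na^2b'^q}-1\big]\Big).\tag{10}$$

**Step 3: the Beta average.** If $b'\le\rho^{1/500}$, then $nb'^q\le1/n$. We show that the expectation of $e^{2na^2b'^q}$ on $\{b'>\rho^{1/500}\}$ tends to zero, uniformly over the allowed $p$.

Suppose first that $\rho\le1/16$. For $t\ge\sqrt\rho$ we have $\mathbb Eb'\le t/2$, so (2) gives $\Pr(b'\ge t)\le2e^{-nt/32}$. Since $2a^2\le1/64$, the expectation in question is at most
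$$\mathbb E\big[e^{nb'/64};\,b'>\sqrt\rho\big]\le4e^{-n\sqrt\rho/64}\le4e^{-\sqrt n/64}.$$

Suppose next that $\rho>1/16$, so that $\ell\le16p/n$. Put $Y=(1-b')n/p$ and $t_0=(2e)^{-2}$. If $b'>\rho^{1/500}$, then $Y\le16/500\le t_0$. By (2), applied to $1-b'$,
$$\Pr(Y\le t)\le(2et)^{(p-1)/2}\le t^{p/8}\qquad(t\le t_0).$$
Also $b'^q\le e^{-qpY/n}\le e^{-Y\log n}$. For large $n$ and $Y\le t_0$,
$$(\log\log n)\,e^{-Y\log n}\le2\log(1/Y).$$
This is immediate if $Y\le(\log n)^{-1/2}$, and otherwise the left side is at most one. Hence $e^{2na^2b'^q}\le Y^{-p/16}$, and
$$\mathbb E\big[Y^{-p/16};\,Y\le t_0\big]\le2t_0^{p/16}\to0.$$

By (10), $\mathbb E_0L^2\le3/2$ for large $n$. Thus $d_{\rm TV}(\mathbb Q_F,\mathbb Q_0)\le\frac12\sqrt{1/2}<0.36$. By Lemma 2, every test of $\gamma$ against $F$ has worst-case errors summing to more than $1/2$. With (9), this proves $S^*_{n,p}\ge c\Delta_{n,p}$.

Finally, take an estimator $\tilde F$ with worst-case risk $R$, and reject when $W_1(\tilde F,\gamma)\ge s/2$. By Markov's inequality, each error is at most $2R/s$. Therefore $S^*_{n,p}\le8R^*_{n,p}$. $\square$

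### A.5 Proof of Theorem 2: upper bound

Function norms are now relative to Lebesgue measure, and constants depend only on $K$ and $\zeta$. Fix a real even Schwartz function $Q$ whose Fourier transform $\widehat Q$ is supported in $[-1,1]$ and satisfies $\widehat Q(0)=1$. Put $Q_h=Q(\cdot/h)/h$.

For $F,F'\in\mathcal F$, write
$$\nu=F-F',\qquad V(x)=\nu((-\infty,x]),\qquad\eta=W_1(F_\rho,F'_\rho)\le D(F)+D(F').$$
If $\psi$ is 1-Lipschitz, then $\psi-\psi*Q_h$ is $C$-Lipschitz and bounded by $Ch$. Integration by parts gives $|\int\psi*Q_h\,d\nu|\le\|V*Q_h\|_1$. Hence, for every $h>0$,
$$W_1(F,F')\le\|V*Q_h\|_1+C\|\nu\|_h,\qquad\|\nu\|_h\le2h.\tag{11}$$

**Step 1: the case $p>n/2$.** Here $\Delta_{n,p}\asymp\sqrt{\ell/\log n}$, with $\ell=\log(1/\rho)$. Let $q=\lfloor\log n/(12\ell)\rfloor$. If $q=0$, the trivial bound $W_1\le2$ suffices, so assume $q\ge1$.

Let $\Pi$ be the Taylor polynomial of degree $q-1$ of $\widehat\nu(t)=\int e^{itx}d\nu$. The sub-Gaussian moment bounds give
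$$|\widehat\nu(t)-\Pi(t)|\le(C_0|t|/\sqrt q)^q$$
for some $C_0\ge1$. Set $\omega=\sqrt q/(6C_0)$. Comparing the characteristic functions of $F_\rho$ and $F'_\rho$ gives $|\widehat\nu(\sqrt\rho\,t)|\le|t|e^{t^2/2}\eta$. Consequently,
$$\max_{|t|\le\sqrt\rho\,\omega}|\Pi(t)|\le e^q\eta+(\sqrt\rho/6)^q.$$
By Chebyshev's extremal inequality for polynomials, enlarging the interval to $[-\omega,\omega]$ increases this maximum by a factor at most $(2/\sqrt\rho)^q$. Since $\rho<1/2$, we have $(2e/\sqrt\rho)^q\le\rho^{-3q}\le n^{1/4}$. Thus
$$\max_{|t|\le\omega}|\widehat\nu(t)|\le\delta:=n^{1/4}\eta+2\cdot3^{-q}.$$

Take $h=1/\omega$ in (11), and put $g=V*Q_h$. Since also $|\widehat\nu(t)|\le2|t|$, Plancherel's identity gives
$$\|g\|_2^2\le C\int\min\{2,\delta/|t|\}^2dt\le C\delta.$$
Moreover, $\int|x||g(x)|dx\le C$. Splitting the integral at $|x|=\delta^{-1/3}$ gives $\|g\|_1\le C\delta^{1/3}$. Therefore
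$$W_1(F,F')\le C(n^{1/4}\eta)^{1/3}+Cq^{-1/2}.$$
For the true law $F$ and $F'=\hat F$, we have $\eta\le2D(F)+1/n$. By Lemma 1, the risk is at most $C(n^{-1/12}+q^{-1/2})\le C\Delta_{n,p}$.

**Step 2: low frequencies when $p\le n/2$.** From now on, $h$ is as in (1), so $h\asymp\sqrt{\ell/\log n}$ and $h\le1$ for large $n$. Put $\sigma^2=p/m$. Then $\|V*\gamma_\sigma\|_1=\eta/\sqrt\rho$.

Write $Q_h=\gamma_\sigma*R$, where $\widehat R(t)=\widehat Q(ht)e^{\sigma^2t^2/2}$. Rescale by $h$ and apply the inequality $\|f\|_1\le C(\|\widehat f\|_2+\|\widehat f{}'\|_2)$. This gives $\|R\|_1\le Ce^{\sigma^2/h^2}=Cn^{\zeta/2}$. Hence
$$\|V*Q_h\|_1\le Cn^{\zeta/2}\big(D(F)+D(F')\big).\tag{12}$$

**Step 3: high frequencies.** We claim that
$$\|F-F'\|_h\le C\big(J(F)+J(F')\big).\tag{13}$$
Take centers $\mathbf e,\mathbf e'\in\mathcal E$ for $F$ and $F'$ respectively, and let $j,j'$ be the corresponding suprema in the definition of $J$. Put $s=\|\mathbf e-\mathbf e'\|/\sqrt n$. Comparing both candidates first with $\hat\mu_{\mathbf e}$ and then with $\hat\mu_{\mathbf e'}$ gives
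$$\|F-F'*\gamma_s\|_h\le j+j',\qquad\|F*\gamma_s-F'\|_h\le j+j'.$$
Adding the two signed measures gives $\|\nu+\nu*\gamma_s\|_h\le2(j+j')$.

If $s=0$, this already bounds $\|\nu\|_h$. If $s>0$, the map $\nu\mapsto\nu+\nu*\gamma_s$ is inverted by the Fourier multiplier
$$\frac1{1+e^{-s^2t^2/2}}=1-\frac1{1+e^{s^2t^2/2}}.$$
The last fraction is a dilation of a fixed Schwartz function. The inverse is therefore convolution with a signed measure whose total variation is an absolute constant. Since $\|\cdot\|_h$ is translation invariant, $\|\nu\|_h\le C(j+j')$. Taking infima proves (13).

**Step 4: the criterion at the true law.** The criterion $J$ depends on $\mathbf X$ only through its column space, so we may assume $\boldsymbol\Sigma=\mathbf I_p$. Let $\Omega$ be the event that $\boldsymbol\varepsilon\in\mathcal E$ and all singular values of $\mathbf X/\sqrt n$ lie within $1.2\sqrt{p/n}$ of one.

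The singular value condition fails with probability at most $2e^{-p/50}$ (Davidson and Szarek, 2001, Theorem II.13). Also $\|\boldsymbol\varepsilon-\mathbf r\|^2\overset d=(1-b)\|\boldsymbol\varepsilon\|^2$. By (2) and Chebyshev's inequality, $\Pr(\Omega^c)\le C/n$.

On $\Omega$, every $\mathbf e\in\mathcal E$ equals $\boldsymbol\varepsilon+\mathbf X\mathbf w$ with $\|\mathbf w\|\le r_0:=27\sqrt{p/n}$. The laws $\gamma_{\|\mathbf X\mathbf w\|/\sqrt n}$ and $\gamma_{\|\mathbf w\|}$ are then within $C\sqrt{p/n}$ in total variation. Choosing the center $\boldsymbol\varepsilon$ gives
$$J(F)\le Z+Ch\sqrt{p/n},\qquad Z=\sup_{\|\mathbf w\|\le r_0}\big\|\hat\mu_{\boldsymbol\varepsilon+\mathbf X\mathbf w}-F*\gamma_{\|\mathbf w\|}\big\|_h.$$
The variable $Z$ is the supremum of the centered empirical process indexed by the functions $(\mathbf x,\varepsilon)\mapsto\psi(\varepsilon+\mathbf x^{\mathsf T}\mathbf w)$, with $\psi$ as in the definition of $\|\cdot\|_h$.

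Let $N(t)$ be the covering number of this class in empirical $L^2$, for $0<t\le h$. Put $B=1+(\|\mathbf X\|+\|\boldsymbol\varepsilon\|)/\sqrt n$, so that $\mathbb EB\le C$. We cover the class in three stages.

- A $t/(2B)$-net for $\mathbf w$ has at most $(1+4Br_0/t)^p$ points.
- For every allowed $\mathbf w$, at most a fraction $(t/(8h))^2$ of the coordinates of $\boldsymbol\varepsilon+\mathbf X\mathbf w$ lie outside $[-M,M]$, where $M=CBh/t$.
- On $[-M,M]$, piecewise linear interpolation gives a uniform $t/4$-net for $\psi$, with log-cardinality at most $C(M/t+\log(1+h/t))\le CB/t^2$.

Hence $\log N(t)\le p\log(1+4Br_0/t)+CB/t^2$. Symmetrization and the truncated Dudley bound (Wainwright, 2019, Chapters 4 and 5) give
$$\mathbb EZ\le\frac Cn+\frac C{\sqrt n}\,\mathbb E\int_{1/n}^h\sqrt{\log N(t)}\,dt\le Ch\sqrt{\frac pn\log\Big(e+\frac{r_0}h\Big)}+\frac{C\log n}{\sqrt n}.$$
Now $r_0/h\le C\sqrt{\log n}$, and $J(F)\le2h$ always. Therefore
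$$\mathbb EJ(F)\le C\Delta_{n,p}+Cn^{-1/2}\log n.\tag{14}$$

**Step 5: conclusion.** By (11)–(13) and the definition of $\hat F$,
$$W_1(\hat F,F)\le C\big(n^{\zeta/2}D(F)+J(F)+1/n\big).$$
Lemma 1 and (14) bound the risk by $C(\Delta_{n,p}+n^{\zeta/2-1/2})$. The first term dominates, because
$$\Delta_{n,p}\ge\frac p{n\sqrt{\log n}}\ge\frac{n^{\zeta-1/2}}{\sqrt{\log n}}.\qquad\square$$

### A.6 Proofs of Corollaries

**Proof of Corollary 1.** The matrix $\mathbf U\mathbf U^{\mathsf T}$ has the law of $\mathbf P$, so the expectation in the statement equals $d_{\rm TV}(\mathbb Q_F,\mathbb Q_0)$. If $\tau=\infty$, this tends to one by Step 1 of Section A.3. If $\tau<\infty$, it equals $\mathbb E_0(L-1)_++o(1)$. By (8), the limit is $\mathbb E(\Lambda(G)-1)_+=2\Phi(|\theta|/2)-1$. $\square$

**Proof of Corollary 2.** Appending independent Gaussian columns to $\mathbf X$ preserves Assumption 1. The upper bound of Theorem 2 at any number of features therefore also applies to all smaller numbers. In particular, both sides of the claimed equivalence hold along subsequences with $p\le n^{3/4}$. For $p\ge n^{3/4}$, Theorem 2 applies, and $\Delta_{n,p}\to0$ exactly when $\log(n/m)=o(\log n)$.

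If $p\le n^{1/2+o(1)}$, appending columns gives $R^*_{n,p}\le C_\zeta n^{-1/2+\zeta}$ for every $\zeta\in(0,1/2)$ and all large $n$. For the lower bound, use Step 1 of Section A.4 with $q=3$ and $a=n^{-1/2}/2$. Then $W_1(F,\gamma)\ge cn^{-1/2}$ and $\chi^2(F^{\otimes n},\gamma^{\otimes n})\le e^{1/4}-1$. Every test has errors summing to more than $1/2$, even when $\boldsymbol\beta$ is known. Hence $8R^*_{n,p}\ge S^*_{n,p}\ge cn^{-1/2}$. $\square$
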